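\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[Theorem]{Definition}
\newtheorem{remark}[Theorem]{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}

\title{A necessary and sufficient condition for Bayesian consistency in analytic Markov models without ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameter can be estimated consistently only if its different values give mutually singular laws to the infinite trajectory. We prove the converse for Markov models that are analytic in a parameter $\theta\in\RR^m$ and a bounded covariate. These include all chains whose transition probabilities are polynomials in $\theta$ of bounded degree. No ergodicity, law of large numbers, mutual absolute continuity or growth rate of information is assumed. If the chain satisfies a zero--one law, then one trajectory is enough: Doob's theorem holds for every prior, and some estimator is strongly consistent at every $\theta$. Without the zero--one law, $m+1$ independent trajectories are enough for $\theta$, and $2m+1$ are enough for any function of $\theta$ that satisfies the singularity condition. Both numbers are sharp. For $C^\infty$ models no finite number of trajectories is enough.
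\end{abstract}

\section{Introduction}

Many Markov models met in applications are not ergodic. A system wears out, a queue is overloaded, or the design of an experiment is adjusted to its past outcomes. Information about a parameter may then accumulate very slowly, and at different random rates in different directions. The first question about such a model is whether the parameter can be recovered at all.

Doob \cite{Doob} showed that the Bayesian estimator is consistent as soon as the parameter is almost surely a measurable function of the infinite sample, and he verified this for identifiable i.i.d.\ models. Nurieva and Veretennikov \cite{NV} carried the argument over to ergodic countable Markov chains, where the required function comes from the law of large numbers for pairs of consecutive states. Other general results for dependent data, such as \cite{DOR,Shalizi}, also rest on conditions of ergodic type.

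A second approach, which is compared with Doob's in \cite{NV}, starts from a necessary condition. The laws $\PP^\theta$ of the trajectory must be pairwise singular. This can be checked by the criteria of Kakutani \cite{Kakutani} and of Kabanov, Liptser and Shiryaev \cite{KLS}, and Yashin \cite{Yashin} applied that theory to Bayesian estimation. For a countable parameter set, pairwise singularity is also sufficient. For a continuum it is not; see \cite{MPW}, and see \cite{CR} for Doob's theorem with independent, non-identically distributed data.

The gap has been studied most closely in regression. It is absent for linear regression with a fixed design \cite{LRW}. With an adaptive design, Sternby \cite{Sternby} obtained consistency for almost every parameter when the information matrix diverges, while the theorem of Lai and Wei \cite{LW} for every parameter requires a rate of divergence. For nonlinear regression with a fixed design, Wu \cite{Wu} found the necessary condition, and proved consistency for finite parameter sets or under additional growth and Lipschitz conditions. Conditions of the latter kind also appear in \cite{Lai,Skouras}.

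In this paper the gap is closed for analytic models. Pairwise singularity is shown to be sufficient if the invariant $\sigma$-algebra of the chain is purely atomic. This zero--one law is much weaker than ergodicity. It holds, for instance, for independent observations, for transient birth and death chains, and for all time-inhomogeneous chains on a finite set. Without it, singularity is still sufficient when a fixed number of independent trajectories is observed, and we find the exact number. To our knowledge the criterion is new even for nonlinear regression with independent Gaussian errors.

The idea is that a trajectory supplies a nontrivial analytic equation for $\theta$, however slowly information accumulates. The equation lowers the dimension of the set of possible parameters by one. It depends on the whole trajectory, so the step can be repeated only with a fresh trajectory or with the help of a zero--one law. A similar count of dimensions underlies Sontag's theorem \cite{Sontag} that $2m+1$ generic noiseless experiments suffice to identify an analytic differential equation with $m$ parameters. Lemma \ref{lem:cover} is a form of the Bernstein inequality obtained from the Bautin ideal, cf.\ \cite{FY}. The passage from all priors to a single estimator is a minimax argument in the manner of Kraft \cite{Kraft} and Le Cam.

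Section 2 describes the models and section 3 states the results. Section 4 contains the lemmata, and the two theorems are proved in sections 5 and 6.

\section{The setting}

Let $\Theta\subset\RR^m$ be an open set, possibly unbounded. Let $(X_t)_{t\ge0}$ be a homogeneous Markov chain on a standard Borel space $\cX$, with a known initial state and transition kernel
\[
p^\theta(x,y)\,\pi(x,dy),\qquad \theta\in\Theta .
\]
Here $\pi$ is a probability kernel that does not depend on $\theta$. The law of the trajectory on $\Omega=\cX^{\mathbb N}$ is denoted by $\PP^\theta$. Time, or the whole past, may be included in the state, so inhomogeneous chains and adaptive designs are covered.

\begin{Assumption}\label{as:an}
There are a compact set $A\subset\RR^d$, a real analytic function $f$ on an open set containing $\Theta\times A$, a real Borel function $\kappa$ and an $A$-valued Borel function $a$, for which one of the following representations holds.
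\begin{enumerate}
\item[(I)] $p^\theta(x,y)=\kappa(x,y)\,f(\theta,a(x,y))$.
\item[(II)] $p^\theta(x,y)=\exp\{\mu^\theta(x)\eta(x,y)-\mu^\theta(x)^2/2\}$, where $\mu^\theta(x)=\kappa(x)f(\theta,a(x))$, and $\eta$ is a Borel function such that $\eta(x,\cdot)$ is standard normal under $\pi(x,\cdot)$.
\end{enumerate}
\end{Assumption}

A model satisfying this assumption is called \emph{analytic}. No bound on $\kappa$ is imposed. In case (I) the transition probabilities may vanish, and the set of possible transitions may depend on $\theta$.

For countable $\cX$, case (I) just says that the entries of the transition matrix have the form $\kappa f(\theta,a)$. Here are three examples.
\begin{itemize}
\item The entries are polynomials in $\theta$ of bounded degree, with arbitrary coefficients. Then $a$ is the normalised vector of coefficients.
\item The chain is the jump chain of a process with intensities $\sum_l\theta_l r_l(x,y)$, where $r_l\ge0$ and $\Theta=(0,\infty)^m$. Then $f=\langle\theta,a'\rangle/\langle\theta,a''\rangle$, with $a',a''$ in the unit simplex.
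\item The chain is a logit or probit autoregression with bounded covariates.
\end{itemize}
In case (II), each step reveals $\mu^\theta(X_t)$ plus a standard Gaussian error. This includes linear regression with arbitrary adaptive regressors.

\begin{definition}\label{def:01}
The model satisfies the \emph{zero--one law} if, for every $\theta$, the restriction of $\PP^\theta$ to the $\sigma$-algebra of shift-invariant Borel subsets of $\Omega$ is purely atomic.
\end{definition}

Thus countably many atoms are allowed. We use only the consequence that a shift-invariant statistic with values in a standard Borel space has a discrete law under each $\PP^\theta$.

\begin{Proposition}\label{pr:01}
The zero--one law holds in each of the following cases.
\begin{enumerate}
\item For every $\theta$, all bounded harmonic functions are constant. This includes chains that are ergodic in the sense of \cite{NV}, irreducible recurrent countable chains, and all irreducible birth and death chains on $\mathbb N$.
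\item $X_t=(t,Y_t)$, where the $Y_t$ are independent.
\item $X_t=(t,Y_t)$, where $(Y_t)$ is an inhomogeneous Markov chain on a finite set.
\end{enumerate}
\end{Proposition}

\begin{proof}
For an invariant set $B$, let $v_B(x)$ be its probability when the chain starts from $x$. Then $v_B$ is harmonic and $v_B(X_n)\to1_B$ a.s., which gives 1. Case 2 is Kolmogorov's law. In case 3, take disjoint invariant sets $B_1,\dots,B_q$ of positive probability. For large $n$ there are states $y_i$ with $v_{B_i}(n,y_i)>1/2$. They are distinct, so $q$ is at most the number of states.
\end{proof}

We also recall how singularity is checked. Put
\[
h_{\theta,\theta'}(x)=\int\Big(\sqrt{p^\theta(x,y)}-\sqrt{p^{\theta'}(x,y)}\Big)^2\pi(x,dy).
\]
If the densities are positive, then by \cite{KLS}
\begin{equation}\label{eq:KLS}
\PP^\theta\perp\PP^{\theta'}\quad\Longleftrightarrow\quad
\sum_{t\ge0}h_{\theta,\theta'}(X_t)=\infty\quad\PP^\theta\text{-a.s.}
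\end{equation}

\section{Main result}

Suppose that $R$ independent trajectories with the same parameter are observed. Let $\PP^\theta_R$ be their joint law, and let $\cF_n$ be generated by their first $n$ steps. For a prior $Q$ on $\Theta$, the joint law of the parameter and the data is $Q(d\theta)\PP^\theta_R(d\omega)$. The law of the data alone is
\[
\PP^Q_R=\int\PP_R^\theta\,Q(d\theta).
\]
The index $R$ is omitted when $R=1$. The quantity to be estimated is $g(\theta)$, where $g:\Theta\to\RR^q$ is a Borel function. The main case is $g(\theta)=\theta$.

\begin{Theorem}\label{thm1}
Let the model be analytic, and let one of the following conditions hold:
\begin{enumerate}
\item[(a)] the model satisfies the zero--one law, and $R\ge1$;
\item[(b)] $g$ is one-to-one, and $R\ge m+1$;
\item[(c)] $R\ge 2m+1$.
\end{enumerate}
Then the following statements are equivalent.
\begin{enumerate}
\item[(i)] $\PP^\theta\perp\PP^{\theta'}$ whenever $g(\theta)\ne g(\theta')$.
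\item[(ii)] For every prior $Q$ with $\int|g|\,dQ<\infty$, the Bayesian estimator is strongly consistent:
\[
\EE(g(\theta)\mid\cF_n)\to g(\theta)\qquad Q(d\theta)\PP_R^\theta(d\omega)\text{-a.s.}
\]
\end{enumerate}
If $g$ is continuous, they are also equivalent to the following.
\begin{enumerate}
\item[(iii)] There are $\cF_n$-measurable estimators $T_n$ such that $T_n\to g(\theta)$ $\PP^\theta_R$-a.s.\ for every $\theta\in\Theta$.
\end{enumerate}
The estimators in (iii) can be chosen so that their mean square error tends to zero uniformly on compact subsets of $\Theta$.
\end{Theorem}

By Proposition \ref{pr:01} and (\ref{eq:KLS}), case (a) shows that Wu's necessary condition \cite{Wu} is sufficient for analytic regression functions.

\begin{Corollary}
Let $Y_t=f(\theta,a_t)+\varepsilon_t$, where the $\varepsilon_t$ are independent and standard normal, the $a_t$ are nonrandom points of a compact set $A$, and $f$ is analytic near $\Theta\times A$. An estimator that is strongly consistent at every $\theta$ exists if and only if
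\[
\sum_t\big(f(\theta,a_t)-f(\theta',a_t)\big)^2=\infty\qquad\text{for all }\theta\ne\theta'.
\]
\end{Corollary}

The next theorem shows that the numbers of trajectories are exact, and that neither the zero--one law nor analyticity can be dropped.

\begin{Theorem}\label{thm2}
In each of the following situations there is a model on a countable state space for which (i) holds, while (ii) and (iii) fail.
\begin{enumerate}
\item $m$ is arbitrary, $R=m$, $g(\theta)=\theta$, and the transition probabilities are polynomials of degree at most two.
\item $m$ is arbitrary, $R=2m$, the model is analytic, $\Theta$ has two components, and $g$ is the indicator of one of them.
\item $m=R=1$, $g(\theta)=\theta$, the transition probabilities are polynomials of degree at most two, and the series in (\ref{eq:KLS}) diverges on every possible trajectory for all $\theta\neq\theta'$.
\item $m=1$, $g(\theta)=\theta$, the observations are independent, and (I) holds with a function $f$ of class $C^\infty$. Here one model serves for all finite $R$.
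\end{enumerate}
\end{Theorem}

\begin{remark}
In \cite{NV} the dependence on $\theta$ is only measurable, and the assumptions concern the long-run behaviour of the chain. Theorem \ref{thm1} asks more of the dependence on $\theta$ and, in cases (b) and (c), nothing of the long-run behaviour. Part 4 of Theorem \ref{thm2} shows that some such exchange is unavoidable.
\end{remark}

\begin{remark}
Statement (ii), like Doob's theorem, allows a $Q$-null set of parameters. Statement (iii) has no exceptional set, but its estimator comes from a minimax argument and is not claimed to be Bayesian. No rate of convergence is asserted, since the series in (\ref{eq:KLS}) may diverge arbitrarily slowly.
\end{remark}

\section{Auxiliary results}

Assumption \ref{as:an} is in force throughout this section. For $k\ge1$ write
\[
I=[-1,1]^k,\qquad W=(-2,2)^k,\qquad \Delta=\{z\in\mathbb C^k:\max_l|z_l|<2\}.
\]

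\begin{definition}
A \emph{$k$-cell} is a set $\varphi(I)$, where $\varphi$ is an analytic map from a neighbourhood of $I$ into $\Theta$. A $0$-cell is a point. We write $\dim K\le k$ if $K$ is covered by countably many $k$-cells, and $\dim K\le-1$ if $K$ is empty.
\end{definition}

The map $\varphi$ need not be injective, so $\dim K\le k-1$ implies $\dim K\le k$. Clearly $\dim\Theta\le m$.

\begin{Lemma}\label{lem:zero}
Let $\varphi:W\to\Theta$ and $\psi:W\to\RR$ be analytic, with $\psi\not\equiv0$. Then $\dim\varphi(\{\psi=0\})\le k-1$.
\end{Lemma}

\begin{proof}
Every zero of $\psi$ has finite order. So it belongs to one of the countably many sets $\{\partial^\alpha\psi=0,\ \nabla\partial^\alpha\psi\ne0\}$. By the analytic implicit function theorem, each of them is an analytic submanifold of dimension $k-1$. Such a manifold is covered by countably many analytic images of a closed $(k-1)$-cube.
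\end{proof}

Call a $k$-cell $\varphi(I)$ \emph{regular} if $\varphi$ is analytic on $W$ and the following holds. For every $a\in A$, the function $f(\varphi(\cdot),a)$ has a holomorphic extension $F(\cdot,a)$ to $\Delta$, and there are points $u_1,\dots,u_r\in I$ and a constant $C_0$ such that
\begin{equation}\label{eq:reg}
|F(z,a)-F(0,a)|\le C_0\Big(\sum_{j=1}^r\big(F(u_j,a)-F(0,a)\big)^2\Big)^{1/2},\qquad z\in\Delta,\ a\in A .
\end{equation}

\begin{Lemma}\label{lem:cover}
Every $k$-cell with $k\ge1$ is covered by finitely many regular $k$-cells.
\end{Lemma}

\begin{proof}
By compactness it is enough to treat a neighbourhood of one point of $I$, which we move to the origin. Write
\[
F(z,a)=f(\varphi(z),a),\qquad F(z,a)-F(0,a)=\sum_{\alpha\ne0}c_\alpha(a)z^\alpha .
\]
Fix $a_0\in A$. The ring of convergent power series in $(z,a-a_0)$ is a Noetherian local ring; let $\mathfrak m$ be its maximal ideal. The ideal $\mathcal J$ generated by the $c_\alpha$, $\alpha\ne0$, is generated by finitely many of them. Truncation of the series shows that $F-F(0,\cdot)\in\mathcal J+\mathfrak m^n$ for all $n$. Krull's intersection theorem states that $\bigcap_n(\mathcal J+\mathfrak m^n)=\mathcal J$ in such a ring \cite[\S8]{Matsumura}. Hence $F-F(0,\cdot)$ is a finite sum of terms $c_\alpha(a)G_\alpha(z,a)$ with convergent series $G_\alpha$. These are bounded on a complex neighbourhood of $(0,a_0)$.

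Cover $A$ by finitely many of the neighbourhoods so obtained, and replace $z$ by $\rho z$ with a small $\rho>0$. We get a finite nonempty set $J$ of nonzero multi-indices and a constant $C$ such that $F(\cdot,a)$ is holomorphic on $\Delta$ and
\[
|F(z,a)-F(0,a)|\le C M(a),\qquad M(a):=\max_{\alpha\in J}|c_\alpha(a)|,
\]
for all $z\in\Delta$ and $a\in A$.

Let $\mathcal H$ be the set of holomorphic functions $H$ on $\Delta$ with $|H|\le C$ and $\max_{\alpha\in J}|\partial^\alpha H(0)|/\alpha!=1$. By Montel's theorem it is compact for locally uniform convergence. No member of $\mathcal H$ vanishes identically on $I$, so the open sets $\{H:H(u)\ne0\}$, $u\in I$, cover $\mathcal H$. Choose a finite subcover, given by $u_1,\dots,u_r$. Then $\sum_j|H(u_j)|^2$ is bounded away from zero on $\mathcal H$. If $M(a)>0$, apply this to $H=(F(\cdot,a)-F(0,a))/M(a)$ to obtain (\ref{eq:reg}). If $M(a)=0$, both sides of (\ref{eq:reg}) vanish.
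\end{proof}

On a regular cell, a single function $s(x)$ controls the information that one step from $x$ gives about the parameter. Write $p_z=p^{\varphi(z)}$.

\begin{Lemma}\label{lem:score}
For a regular cell there are finite Borel functions $s(x)\ge0$ and $b_j(x,y)$, $1\le j\le r$, and a constant $C$, with the following properties for every $x$.
\begin{enumerate}
\item The function $e_j(z,x)=\int b_j(x,y)p_z(x,y)\pi(x,dy)$ extends holomorphically to $z\in\Delta$, and $|e_j(z,x)-e_j(0,x)|\le Cs(x)$ there.
\item $\sum_j\big(e_j(u_j,x)-e_j(0,x)\big)=s(x)$.
\item For $z\in I$, the variance of $b_j(x,\cdot)$ under $p_z(x,y)\pi(x,dy)$ is at most $Cs(x)$.
\item For $z,z'\in I$ we have $h_{\varphi(z),\varphi(z')}(x)\le Cs(x)$. Moreover, the set $\{y:\min_{w\in I}p_w(x,y)=0\}$ has probability at most $Cs(x)$ under $p_z(x,y)\pi(x,dy)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
All integrals are with respect to $\pi(x,dy)$.

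\emph{Case (I).} Extend $p_z=\kappa F(z,a)$ to $z\in\Delta$. Put
\[
\delta_j=p_{u_j}-p_0,\qquad \bar p=p_0+\sum_jp_{u_j},\qquad b_j=\delta_j/\bar p,\qquad s=\int|b|^2\bar p ,
\]
where $0/0=0$ and $|\cdot|$ is the Euclidean norm. Then $|b_j|\le1$ and $\int\bar p=r+1$. By (\ref{eq:reg}),
\[
|p_z-p_0|\le C_0|b|\bar p,\qquad |p_z|\le C_1\bar p,\qquad z\in\Delta,
\]
with $C_1=1+C_0\sqrt r$. These bounds give 1, holomorphy being a consequence of domination. They also give $\int b_j^2p_z\le C_1s$, which is 3. Property 2 is the identity $\sum_j\int b_j\delta_j=s$.

Since $(r+1)p_0=\bar p-\sum_j\delta_j$, there is a constant $c>0$ such that $|b|\le c$ implies $p_w\ge c\bar p$ for all $w\in I$. On the set $\{|b|\le c\}$ we therefore have
\[
(\sqrt{p_z}-\sqrt{p_{z'}})^2\le 4C_0^2c^{-1}|b|^2\bar p .
\]
On its complement, $p_z+p_{z'}\le2C_1c^{-2}|b|^2\bar p$. Finally, if $p_z>0$ and $\min_wp_w=0$, then $|b|>c$. Integration gives both parts of 4.

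\emph{Case (II).} Put $\mu_z=\kappa F(z,a)$, $\delta_j=\mu_{u_j}-\mu_0$, $b_j=\delta_j\eta$ and $s=|\delta|^2$. Under $p_z$ the variable $\eta$ is normal with mean $\mu_z$ and variance one. So $e_j=\delta_j\mu_z$, the variance of $b_j$ is $\delta_j^2$, and $h_{\varphi(z),\varphi(z')}\le(\mu_z-\mu_{z'})^2/4$. The densities are positive, and $|\mu_z-\mu_0|\le C_0|\delta|$ by (\ref{eq:reg}). All four properties follow.
\end{proof}

The next lemma is the main step. It says that a trajectory either confines the parameter to a set of lower dimension, or is typical for one of countably many parameters chosen in advance.

\begin{Lemma}\label{lem:key}
Let $K\subset\Theta$ be nonempty, with $\dim K\le k$. There exist
\begin{itemize}
\item a countable set $U\subset K$ and a mixture $\nu=\sum_{u\in U}c_u\PP^u$ with all $c_u>0$,
\item a shift-invariant Borel map $D$ from $\Omega$ into a Polish space $E$,
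\item a Borel set $Z\subset\Theta\times E$, with sections $Z(d)\subset\Theta$,
\end{itemize}
with the following properties.
\begin{enumerate}
\item $\dim Z(D(\omega))\le k-1$ for every $\omega$.
\item For every $\theta\in K$, the restriction of $\PP^\theta$ to $\{\omega:\theta\notin Z(D(\omega))\}$ is absolutely continuous with respect to $\nu$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For $k=0$ take $U=K$ and $Z=\emptyset$. Let $k\ge1$, and suppose first that $K$ lies in one regular cell $\varphi(I)$. Let $U$ be a countable dense subset of $K$.

\emph{Step 1: the statistic.} With the functions of Lemma \ref{lem:score}, put
\[
S_n=\sum_{t<n}s(X_t),\qquad
\Psi_{n,j}(z)=\frac1{1+S_n}\sum_{t<n}\big(b_j(X_t,X_{t+1})-e_j(z,X_t)\big).
\]
These functions are holomorphic on $\Delta$, and on every trajectory
\begin{equation}\label{eq:psi}
|\Psi_{n,j}(z)-\Psi_{n,j}(0)|\le C,\qquad
\sum_j\big(\Psi_{n,j}(0)-\Psi_{n,j}(u_j)\big)=\frac{S_n}{1+S_n}.
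\end{equation}
For $z\in I$ define
\[
D(z)=1\wedge\limsup_{n\to\infty}\max_j|\Psi_{n,j}(z)|\quad\text{if }S_\infty=\infty,
\]
and $D(z)=1$ otherwise. By (\ref{eq:psi}) and Cauchy's estimates, the $\Psi_{n,j}$ are uniformly Lipschitz on $I$. Hence $D$ is a Borel map into $E=C(I)$. It is shift-invariant, because a shift removes one term from each sum, and this does not affect the upper limit when $S_\infty=\infty$. For $d\in E$ let
\[
Z(d)=\varphi(\{z\in I:d(z)=0\}).
\]
The set $Z$ is closed, since $I$ is compact.

\emph{Step 2: the dimension drops.} Fix $\omega$. If $D$ has no zero, then $Z(D)$ is empty. Otherwise $S_\infty=\infty$, and the first part of (\ref{eq:psi}) shows that the $\Psi_{n,j}$ are uniformly bounded on $\Delta$. Along a subsequence they converge locally uniformly to holomorphic functions $\Psi_j$, which are real on $W$. All the $\Psi_j$ vanish on $\{D=0\}$. By the second part of (\ref{eq:psi}),
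\[
\sum_j(\Psi_j(0)-\Psi_j(u_j))=1,
\]
so one of them is not identically zero on $W$. Lemma \ref{lem:zero} gives property 1.

\emph{Step 3: infinite information.} Let $\theta=\varphi(z)\in K$ with $z\in I$, and work under $\PP^\theta$. The variable $S_{t+1}$ is known at time $t$. By property 3 of Lemma \ref{lem:score}, the martingale
\[
\sum_{t<n}\frac{b_j(X_t,X_{t+1})-e_j(z,X_t)}{1+S_{t+1}}
\]
has second moment at most $C\,\EE^\theta\sum_ts(X_t)/(1+S_{t+1})^2\le C$. So it converges a.s. By Kronecker's lemma, $\Psi_{n,j}(z)\to0$ a.s.\ on $\{S_\infty=\infty\}$. Thus $\theta\in Z(D)$ a.s.\ on this event.

\emph{Step 4: finite information.} For $u\in U$ put $\rho_t=\sqrt{p^u/p^\theta}\,(X_t,X_{t+1})$. Then
\[
\EE^\theta(\rho_t-1\mid X_0,\dots,X_t)=-\tfrac12h_{\theta,u}(X_t),\qquad
\EE^\theta((\rho_t-1)^2\mid X_0,\dots,X_t)\le h_{\theta,u}(X_t).
\]
On $\{S_\infty<\infty\}$ the series $\sum h_{\theta,u}(X_t)$ converges, by property 4 of Lemma \ref{lem:score}. Hence $\sum(\rho_t-1)$ and $\sum(\rho_t-1)^2$ converge a.s.\ on this event. Write
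\[
L_n(\theta)=\prod_{t<n}p^\theta(X_t,X_{t+1}),\qquad \Lambda_u=\lim_{n\to\infty}L_n(u)/L_n(\theta);
\]
the limit exists because the ratio is a nonnegative supermartingale. It follows that, a.s.\ on $\{S_\infty<\infty\}$, we have $\Lambda_u>0$ for every $u\in U$ for which no factor $p^u(X_t,X_{t+1})$ vanishes.

Such a $u$ exists a.s.\ on this event. Indeed, by property 4 and the conditional Borel--Cantelli lemma, there is a random $t_0$ such that the factors with $t\ge t_0$ are positive for all $u\in U$. Also $L_{t_0}$ is continuous and $L_{t_0}(\theta)>0$, so $L_{t_0}(u)>0$ for some $u$ in the dense set $U$.

By the Lebesgue decomposition, $\PP^u(B)\ge\EE^\theta(\Lambda_u1_B)$ for every Borel set $B$. So the restriction of $\PP^\theta$ to $\{\Lambda_u>0\}$ is absolutely continuous with respect to $\PP^u$. Hence its restriction to $\{S_\infty<\infty\}$ is absolutely continuous with respect to $\nu$. Together with Step 3 this proves property 2.

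\emph{Step 5: several cells.} In general, Lemma \ref{lem:cover} gives a cover of $K$ by countably many regular cells. Apply the construction to the nonempty intersections of $K$ with these cells. Let $D$ be the sequence of the resulting statistics, and take the unions of the sets $U$ and of the sets $Z(\cdot)$.
\end{proof}

The last lemma is a standard fact about regular conditional distributions. The symbol $\wedge$ denotes the minimum of two measures.

\begin{Lemma}\label{lem:fibre}
Let $M_0,M_1$ be probability measures on a standard Borel space. Let $V$ be a Borel map into another such space, with laws $\lambda_0,\lambda_1$. If $M_0(\cdot\mid V=v)\perp M_1(\cdot\mid V=v)$ for $(\lambda_0\wedge\lambda_1)$-almost every $v$, then $M_0\perp M_1$.
\end{Lemma}

\begin{proof}
Otherwise normalise $M_0\wedge M_1$ to a probability measure $M$. The law $\lambda$ of $V$ under $M$ satisfies $\lambda\ll\lambda_0\wedge\lambda_1$. By Bayes' formula, $M(\cdot\mid V=v)\ll M_i(\cdot\mid V=v)$ for $i=0,1$ and $\lambda$-almost every $v$. This contradicts the hypothesis.
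\end{proof}

\section{Proof of theorem \ref{thm1}}

Call two Borel sets $K_0,K_1\subset\Theta$ \emph{separated} if $\PP^\theta\perp\PP^{\theta'}$ for all $\theta\in K_0$ and $\theta'\in K_1$. We first pass from singularity of individual laws to singularity of their mixtures.

\begin{Proposition}\label{pr:mix}
Let the model be analytic. Let $K_0,K_1$ be separated, with $\dim K_i\le k_i$, and let $Q_i$ be a prior carried by $K_i$. Then $\PP_R^{Q_0}\perp\PP_R^{Q_1}$ in each of the following cases:
\begin{enumerate}
\item[(a)] the zero--one law holds, and $R=1$;
\item[(b)] all the laws $\PP^\theta$, $\theta\in\Theta$, are pairwise singular, and $R=\max(k_0,k_1)+1$;
\item[(c)] $R=k_0+k_1+1$.
\end{enumerate}
\end{Proposition}

\begin{proof}
If $k_0=k_1=0$, both sets are countable and the assertion is immediate. This starts the three inductions below.

Apply Lemma \ref{lem:key} to $K_i$, and denote the resulting objects by $U_i,\nu_i,D_i,Z_i$. The countable sets $U_0,U_1$ are separated, so $\nu_0\perp\nu_1$. Choose a Borel partition $\Omega=\Omega_0\cup\Omega_1$ such that $\nu_i$ is carried by $\Omega_i$. By property 2 of the lemma,
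\begin{equation}\label{eq:drop}
\PP^\theta\big(\Omega_{1-i}\cap\{\theta\notin Z_i(D_i)\}\big)=0,\qquad\theta\in K_i,\quad i=0,1.
\end{equation}

\emph{Case (a).} We use induction on $k_0+k_1$. The statistic $V=(D_0,D_1)$ is shift-invariant, so its law under every $\PP^\theta$ is discrete. Hence, under $Q_i(d\theta)\PP^\theta(d\omega)$, the conditional law of $\omega$ given $\theta$ and $V=v$ is the elementary conditional probability $\PP^\theta(\cdot\mid V=v)$. Let $Q_i^v$ be the conditional law of $\theta$ given $V=v$. For almost every $v=(d_0,d_1)$, the measure $Q_i^v$ is carried by $K_i$, the point $v$ belongs to the range of $V$, and
\begin{equation}\label{eq:cond}
\PP^{Q_i}(B\mid V=v)=\int\frac{\PP^\theta(B\cap\{V=v\})}{\PP^\theta(V=v)}\,Q_i^v(d\theta),
\end{equation}
where the denominator is positive $Q_i^v$-a.e. Fix a $v$ for which this holds for both $i$.

By (\ref{eq:cond}), $\PP^{Q_1}(\cdot\mid V=v)\ll\PP^{Q_1^v}$. For $i=0$ and $B\subset\Omega_1$, relation (\ref{eq:drop}) shows that the integrand in (\ref{eq:cond}) vanishes unless $\theta\in Z_0(d_0)$. So the restriction of $\PP^{Q_0}(\cdot\mid V=v)$ to $\Omega_1$ is absolutely continuous with respect to
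\[
\int_{K_0\cap Z_0(d_0)}\PP^\theta\,Q_0^v(d\theta).
\]
Since $\dim Z_0(d_0)\le k_0-1$, this measure is either zero or, by the induction hypothesis, singular to $\PP^{Q_1^v}$. Thus the two conditional laws in (\ref{eq:cond}) are singular on $\Omega_1$. By symmetry they are singular on $\Omega_0$. Lemma \ref{lem:fibre} completes the step.

\emph{Case (b).} We may take $k_0=k_1=k\ge1$ and use induction on $k$. Let $Q_i^\omega$ be the posterior for the prior $Q_i$ given the whole first trajectory $\omega$. Under $\PP_R^{Q_i}$, the conditional law of the other trajectories is $\PP_{R-1}^{Q_i^\omega}$. By Lemma \ref{lem:fibre}, it is enough to prove that
\begin{equation}\label{eq:rest}
\PP_{R-1}^{Q_0^\omega}\perp\PP_{R-1}^{Q_1^\omega}\qquad\text{for $(\PP^{Q_0}\wedge\PP^{Q_1})$-almost every }\omega .
\end{equation}
If $\theta\in K_i\setminus U_i$, then $\PP^\theta\perp\nu_i$. So Lemma \ref{lem:key} gives $\theta\in Z_i(D_i)$ $\PP^\theta$-a.s. By Fubini's theorem, for almost every $\omega$ the posterior $Q_i^\omega$ is carried by
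\[
K_i\cap\big(U_i\cup Z_i(D_i(\omega))\big).
\]
For both $i$ this set has dimension at most $k-1$. The induction hypothesis gives (\ref{eq:rest}).

\emph{Case (c).} We use induction on $k_0+k_1$, and again prove (\ref{eq:rest}). By (\ref{eq:drop}) and Fubini's theorem, for almost every $\omega\in\Omega_1$ the posterior $Q_0^\omega$ is carried by $K_0\cap Z_0(D_0(\omega))$. This set has dimension at most $k_0-1$; in particular, $\Omega_1$ is $\PP^{Q_0}$-null if $k_0=0$. The posterior $Q_1^\omega$ is carried by $K_1$. So the induction hypothesis gives (\ref{eq:rest}) on $\Omega_1$. The argument on $\Omega_0$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
\emph{(i) implies (ii).} Fix a prior $Q$, a coordinate $g_l$ of $g$ and a rational number $c$. The sets $K_0=\{g_l\le c\}$ and $K_1=\{g_l>c\}$ are separated and have dimension at most $m$. Suppose that both have positive prior probability, and apply Proposition \ref{pr:mix} to $Q_i=Q(\cdot\mid K_i)$. Further trajectories preserve singularity, so $\PP_R^{Q_0}\perp\PP_R^{Q_1}$.

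Consequently the event $\{g_l(\theta)\le c\}$ coincides a.s.\ with an event in $\cF_\infty$. This is also true if one of the sets $K_i$ is $Q$-null. Hence $g(\theta)$ is measurable with respect to the completion of $\cF_\infty$. As in \cite{Doob,NV}, L\'evy's martingale theorem now gives
\[
\EE(g(\theta)\mid\cF_n)\to\EE(g(\theta)\mid\cF_\infty)=g(\theta)\quad\text{a.s.}
\]

\emph{(ii) implies (i).} If $g(\theta)\ne g(\theta')$, the uniform prior on these two points shows that $\PP_R^\theta\perp\PP_R^{\theta'}$. Both measures dominate $(\PP^\theta\wedge\PP^{\theta'})^{\otimes R}$, so $\PP^\theta\perp\PP^{\theta'}$.

\emph{(iii) implies (ii).} Under (iii), $g(\theta)=\lim T_n$ a.s.\ for every prior, and L\'evy's theorem applies again. This implication does not use Assumption \ref{as:an} or conditions (a)--(c).

\emph{(ii) implies (iii) for continuous $g$.} Fix a compact set $K\subset\Theta$, a closed ball $B\supset g(K)$ and $\varepsilon>0$. By Scheff\'e's lemma, the restriction of $\PP_R^\theta$ to $\cF_n$ is continuous in $\theta$ in total variation. So every $\cF_n$-measurable estimator $T$ with values in $B$ has a continuous risk function
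\[
\ell_T(\theta)=\EE_R^\theta|T-g(\theta)|^2,\qquad\theta\in K.
\]
The Bayes risk $\beta_n(Q)=\inf_T\int\ell_T\,dQ$ is therefore upper semicontinuous on the weakly compact set of priors on $K$. By (ii) it decreases to zero. The closed sets $\{\beta_n\ge\varepsilon\}$ decrease and have empty intersection. Hence, for all large $n$, we have $\beta_n(Q)<\varepsilon$ for every prior $Q$ on $K$.

Fix such an $n$. The set of $\psi\in C(K)$ that dominate some $\ell_T$ is convex, because the loss is convex. Suppose that it does not meet the open convex set $\{\psi:\max\psi<\varepsilon\}$. By the Hahn--Banach theorem, a nonzero signed measure separates the two sets. It is bounded above on the second set, so it is nonnegative. After normalisation it is a prior $Q$ with $\beta_n(Q)\ge\varepsilon$, a contradiction. Thus some $T$ has $\max_K\ell_T<\varepsilon$.

Now take increasing compact sets $K^{(j)}$ whose interiors cover $\Theta$. Choose $n_1<n_2<\dots$ and $\cF_{n_j}$-measurable estimators $T^{(j)}$ with risk less than $2^{-j}$ on $K^{(j)}$. Put $T_n=T^{(j)}$ for $n_j\le n<n_{j+1}$. For every $\theta$, the series $\sum_j|T^{(j)}-g(\theta)|^2$ has finite expectation. This proves (iii), together with the uniform convergence of the risk on compact sets.
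\end{proof}

\section{Proof of theorem \ref{thm2}}

Since (iii) always implies (ii), it is enough to disprove (ii). In the examples $g$ is bounded. In parts 2--4 we exhibit two priors under which $g$ takes disjoint sets of values, but whose mixtures $\PP_R^Q$ are not singular. Then (ii) fails for the average of the two priors.

\begin{proof}[Part 1]
Let $\Theta=(0,1)^m$. The state is $(t,c_t,Y_t)$, where $c_0=0$ and $c_{t+1}=c_t+2^{-t-1}\xi_{t+1}$, with independent $\xi_t$ uniform on $\{0,1\}^m$. Independently of $\xi_{t+1}$, the bit $Y_{t+1}$ equals $1$ with probability
\[
\frac14+\frac{|\theta-c_t|^2}{2m}.
\]
The limit $c=\lim c_t$ is uniform on the cube, and the trajectory determines $c$ and $|\theta-c|$ a.s. For fixed $\theta\ne\theta'$ we have $|\theta-c|\ne|\theta'-c|$ a.s., so (i) holds.

The limits $c^1,\dots,c^m$ of $m$ trajectories a.s.\ span an affine hyperplane. Let $\sigma$ be the reflection in it. For $v\in\Theta\cap\sigma\Theta$, the probabilities of the bits at step $t$ under $v$ and under $\sigma v$ differ by at most $2^{-t}$, and they lie in $[1/4,3/4]$. So the ratio of the likelihoods at $v$ and $\sigma v$ is bounded above and away from zero, uniformly in $n$ and $v$.

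Take the uniform prior. Since $\sigma$ preserves volume, the posterior masses of a ball in $\Theta\cap\sigma\Theta$ and of its reflection stay comparable for all $n$. With positive probability, $\theta\in\Theta\cap\sigma\Theta$ and $\sigma\theta\ne\theta$. On this event the posterior does not converge weakly to $\delta_\theta$. Under (ii), however, $\theta$ would be $\cF_\infty$-measurable and the posterior would converge to $\delta_\theta$ a.s.
\end{proof}

\begin{proof}[Part 2]
Let $\Theta=(0,1)^m\cup(1,2)^m$. Write $\theta=(e,\dots,e)+v$ with $e\in\{0,1\}$ and $v\in(0,1)^m$, and put $g(\theta)=e$. The chain first chooses a label $(i,j)$ uniformly from $\{0,1\}\times\{1,\dots,m\}$, and then produces bits. If $i=e$, the bits are independent with success probability $v_j$. If $i\ne e$, they follow Laplace's rule: after $l$ successes in $n$ trials, the next success has probability $(l+1)/(n+2)$. The state records the label, $n$ and $l$. The transition probabilities are affine on each component of $\Theta$, so (I) holds.

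The law given by Laplace's rule is the uniform mixture of the Bernoulli laws, and it is singular to each of them. Hence (i) holds. Let $Q_0,Q_1$ be uniform on the two components. With positive probability, $2m$ trajectories have distinct labels. On that event, under either mixture, the $2m$ sequences of bits are independent and follow Laplace's rule. So $\PP_{2m}^{Q_0}$ and $\PP_{2m}^{Q_1}$ are not singular.
\end{proof}

\begin{proof}[Part 3]
The design below follows the current estimate, in the spirit of the counterexample for least squares in \cite{LW}. Let $\Theta=(-1,2)$. The state is the history of signs $Y_1,\dots,Y_t$, and
\[
\PP^\theta(Y_{t+1}=1\mid\cF_t)=\frac12+\frac{\theta(\theta-z_t)}{20},
\]
where $z_t\in[0,1]$ depends on the history. Then $h_{\theta,\theta'}(X_t)$ is comparable to $(\theta-\theta')^2(\theta+\theta'-z_t)^2$.

Let $Q$ be uniform on $[1/2,1]$, and define recursively, under this prior,
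\[
z_t=\EE(\theta^2\mid\cF_t)/\EE(\theta\mid\cF_t).
\]
With this choice, both $\PP^Q$ and $\PP^0$ are the law of fair coin tossing. Under the joint law, $z_t$ converges to a limit $z_\infty$, and the average of the signs converges both to $0$ and to $\theta(\theta-z_\infty)/10$. Hence $z_\infty=\theta$ a.s. In particular $z_\infty$ has no atoms under $\PP^0$, so $\PP^\theta\perp\PP^0$ for $Q$-almost every $\theta$. By (\ref{eq:KLS}), $\sum(z_t-z_\infty)^2=\infty$ a.s.\ under $\PP^Q=\PP^0$. Thus, $\PP^0$-a.s., $\sum(z_t-c)^2=\infty$ for all real $c$. By compactness,
\[
V_n:=\min_{c\in\RR}\sum_{t<n}(z_t-c)^2=\min_{c\in[0,1]}\sum_{t<n}(z_t-c)^2\to\infty\qquad\PP^0\text{-a.s.}
\]

Choose $n_1<n_2<\dots$ with $\PP^0(V_{n_k}<k)\le2^{-k-1}$. Modify the design as follows: from the first time $n_k$ with $V_{n_k}<k$, let $z_t$ alternate between $0$ and $1$. Now $\sum(z_t-c)^2=\infty$ for all $c$ on every trajectory. So the series in (\ref{eq:KLS}) always diverges, and (i) holds. The measures $\PP^0$ and $\PP^Q$ still agree on the event that the modification is never used, which has probability at least $1/2$.
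\end{proof}

\begin{proof}[Part 4]
Let $\Theta=(1,2)$. The observations are independent signs. For each $k\ge2$ there is a block of $n_k=\lceil e^{2k}/(k\ln k)\rceil$ signs with mean $e^{-k}\cos k\theta$. Representation (I) holds with $a=(1/k,y)$, where $y$ is the sign, and with the $C^\infty$ function
\[
f(\theta,a_1,a_2)=1+a_2e^{-1/a_1}\cos(\theta/a_1)\quad(a_1>0),\qquad f=1\quad(a_1\le0).
\]

Put $w_k=n_ke^{-2k}=1/(k\ln k)+O(e^{-2k})$ and $G_n(u)=\sum_{k=2}^nw_k\cos ku$. Bound the terms with $k\le2+1/|u|$ by $w_k$, and apply Abel summation to the others. This gives
\begin{equation}\label{eq:G}
\sup_n|G_n(u)|\le C+\ln\ln(3+1/|u|),\qquad0<|u|\le4 .
\end{equation}
For fixed $\theta\ne\theta'$ it follows that
\[
\sum_{k=2}^nw_k(\cos k\theta-\cos k\theta')^2=\sum_{k=2}^nw_k+O(1)\to\infty .
\]
By (\ref{eq:KLS}), statement (i) holds.

We finish with the second moment argument familiar from multiplicative chaos \cite{Kahane}. Let $Q$ be uniform on a subinterval of $\Theta$. Let $M_n$ be the density of $\PP_R^Q$ with respect to fair coin tossing, on the blocks with $k\le n$. Under fair coin tossing,
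\begin{align*}
\EE M_n^2&=\iint\prod_{k=2}^n\big(1+e^{-2k}\cos k\theta\cos k\theta'\big)^{Rn_k}\,Q(d\theta)Q(d\theta')\\
&\le\iint\exp\Big\{\frac R2\big(G_n(\theta-\theta')+G_n(\theta+\theta')\big)\Big\}\,Q(d\theta)Q(d\theta').
\end{align*}
By (\ref{eq:G}) this is bounded in $n$, for every fixed $R$. So $M_n$ converges a.s.\ and in $L^2$ to the density $M_\infty$ of $\PP_R^Q$. A change of finitely many signs multiplies $M_n$ by a factor that is bounded above and away from zero, uniformly in $n$. Hence $\{M_\infty>0\}$ is a tail event, and it has probability one. All these measures $\PP_R^Q$ are therefore equivalent to fair coin tossing. Two disjoint subintervals give the required pair of priors.
\end{proof}

\end{document}
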